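\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\na}{\nabla^{\alpha}}

\begin{document}

\title{\itshape The Legendre Condition for Fractional Multiple Integrals\\
and its Insufficiency in Three or More Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For single integrals depending on a left Riemann--Liouville derivative,
Legendre's condition keeps its classical form, and a Lagrangian that satisfies
it everywhere is convex in the derivative. Both facts fail for multiple
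integrals depending on the left partial derivatives of order $\alpha\in(0,1)$
of a scalar function. We find the Legendre condition for these integrals and
prove that it is sharp at interior points. For $\alpha\le 1/2$ it requires only
a copositive Hessian. Our main result is a counterexample. For every $\alpha\in(0,1)$
and every number $n\ge3$ of variables, we construct a smooth Lagrangian of
quadratic growth that satisfies the strict Legendre condition uniformly, and
even the stronger condition of any prescribed order $\beta\in[\alpha,1)$,
but whose functional is not weakly lower semicontinuous. It follows that,
for $n\ge3$, no local condition on the Lagrangian characterizes weak lower
semicontinuity. Sufficiency for $n=2$ is left open.

\bigskip
\noindent\textbf{AMS Subject Classification:} 26A33; 49K10; 49J45.
\end{abstract}


\section{Introduction}

The second variation entered the calculus of variations in 1786, when Legendre
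found that, along a minimizer, the second derivative of the Lagrangian with
respect to the velocity cannot be negative. For multiple integrals of a scalar
function, the corresponding Hessian must be positive semidefinite. If this holds
at every value of the gradient, then the Lagrangian is convex and the functional
is weakly lower semicontinuous, which is the property on which existence
theorems rest. Vector valued functions behave differently. Morrey \cite{Morrey}
asked whether their second-order condition, that of Legendre and Hadamard, still
implies lower semicontinuity. \v{S}ver\'ak \cite{Sverak} showed that it does not
for functions of two or more variables with three or more components, and
Kristensen \cite{Kristensen} deduced that no local condition can replace it.

Variational problems with derivatives of noninteger order go back to Riewe's
work on dissipative systems \cite{Riewe}. Their Legendre condition was stated by
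Lazo and Torres \cite{LT}, for single integrals with one left Riemann--Liouville
derivative, and it has the classical form. The proof in \cite{LT} takes the
fractional derivative of a variation to vanish to the right of its support.
Bourdin and Ferreira \cite{BF} showed that this is impossible for a nonzero variation,
whose derivative always leaves a memory tail, and they gave a correct proof for
Caputo problems with general endpoint constraints. A proof by classical
variations was found later by Yusubov et al.\ \cite{YYM}. For multiple integrals
with partial fractional derivatives, Euler--Lagrange equations and sufficient
conditions based on convexity are available \cite{AMT,OMT,OT}, but we know of
no earlier Legendre condition. For a different operator, the Riesz fractional
gradient, Kreisbeck and Sch\"onberger \cite{KS} proved under standard growth
assumptions that lower semicontinuity is equivalent to classical quasiconvexity,
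which for scalar functions is convexity.

These results suggest that, at second order, scalar fractional problems
behave as classical ones do. We show that this is false for partial
derivatives of order $\alpha\in(0,1)$. With two or more variables, the Hessian
along a minimizer may be indefinite. We determine the condition that it does
satisfy (Theorem~\ref{thm:legendre}) and prove that no stronger closed condition
on the Hessian is necessary at interior points (Theorem~\ref{thm:sharp}).
Morrey's question thus arises for a \emph{scalar} unknown. We answer it in the
negative for every $\alpha\in(0,1)$ and every $n\ge3$ (Theorem~\ref{thm:main}).
In these dimensions, no further local necessary conditions, of any order, can
make the Legendre condition sufficient for lower semicontinuity
(Corollary~\ref{cor:nonlocal}). \v{S}ver\'ak's example uses three resonant
plane waves and a cubic polynomial. Ours is built on the memory tail, which
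is harmless for single integrals.

Section~\ref{sec:2} collects what we need about partial fractional derivatives.
The necessary condition and its sharpness are proved in Section~\ref{sec:3}.
Section~\ref{sec:4} contains the counterexample, and Section~\ref{sec:5}
closes with the remaining open case.


\section{Partial Riemann--Liouville Derivatives}
\label{sec:2}

Throughout, $\Omega=\prod_{j=1}^n(a_j,b_j)$ is a bounded box,
$e_1,\dots,e_n$ is the standard basis of $\R^n$, and $0<\alpha<1$ unless
stated otherwise. We write $t_+=\max(t,0)$ and $|p|_\infty=\max_j|p_j|$.
The torus $\T^n=(\R/2\pi\mathbb{Z})^n$ carries its normalized measure, and
$\langle f\rangle$ is the mean of a function $f$ on it.

\begin{definition}
The left partial Riemann--Liouville derivatives of $u:\overline\Omega\to\R$ are
\begin{equation}
\label{eq:RL}
D_j^\alpha u(x)=\frac{1}{\Gamma(1-\alpha)}\frac{\partial}{\partial x_j}
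\int_0^{x_j-a_j}\frac{u(x-te_j)}{t^{\alpha}}\,dt ,
\end{equation}
and $\na u=(D_1^\alpha u,\dots,D_n^\alpha u)$. In one variable we write $D^\alpha$.
\end{definition}

Let $X$ be the space of Lipschitz functions on $\overline\Omega$ that vanish on
$\partial\Omega$, extended by zero to $\R^n$. For $u\in X$, integration by parts
shows that \eqref{eq:RL} agrees on $\Omega$ with the Caputo derivative and with
the Marchaud derivative
\begin{equation}
\label{eq:M}
D_j^\alpha u(x)=c_\alpha\int_0^\infty\frac{u(x)-u(x-te_j)}{t^{1+\alpha}}\,dt,
\qquad c_\alpha=\frac{\alpha}{\Gamma(1-\alpha)}
\end{equation}
(see \cite{SKM}). We use \eqref{eq:M} to define $D_j^\alpha u$ on all of $\R^n$
for every bounded Lipschitz function $u$. The result is bounded and continuous.
It vanishes if $u$ does not depend on $x_j$, and
$\na[u(k\,\cdot)]=k^\alpha(\na u)(k\,\cdot)$ for $k>0$. Moreover,
\begin{equation}
\label{eq:symbol}
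\na e^{i\xi\cdot x}=z_\alpha(\xi)\,e^{i\xi\cdot x},
\qquad
z_\alpha(\xi)=\Bigl(|\xi_j|^\alpha e^{i\frac{\pi\alpha}{2}\operatorname{sgn}\xi_j}\Bigr)_{j=1}^n .
\end{equation}
For $u\in X$ the integral \eqref{eq:M} converges in $L^2(\R^n)$, and the Fourier
transform of $\na u$ is $z_\alpha\hat u$. For $w\in C^\infty(\T^n)$ the field
$\na w$ is smooth and has mean zero. Conversely, by \eqref{eq:symbol}, every smooth
real function of mean zero on $\T$ is the derivative $D^\alpha$ of a smooth real
function on $\T$.

The following standard estimate takes the place of the Leibniz rule.

\begin{lemma}
\label{lem:comm}
For each $\phi\in C_c^\infty(\Omega)$ there is a constant $C$ such that
\[
\|\na(\phi v)-\phi\na v\|_{L^q(\R^n)}\le C\|v\|_{L^q(\R^n)},\qquad q\in\{2,\infty\},
\]
for all bounded Lipschitz functions $v$.
\end{lemma}

\begin{proof}
By \eqref{eq:M}, the $j$th component of the difference is
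\[
c_\alpha\int_0^\infty\frac{\phi(x)-\phi(x-te_j)}{t^{1+\alpha}}\,v(x-te_j)\,dt .
\]
The fraction is bounded by a multiple of $\min(t,1)\,t^{-1-\alpha}$, which is
integrable. Minkowski's inequality gives the result.
\end{proof}

This allows us to turn periodic functions into variations with compact support.

\begin{lemma}
\label{lem:osc}
Let $w\in C^\infty(\T^n)$, $\phi\in C_c^\infty(\Omega)$ and
$\eta_k(x)=k^{-\alpha}\phi(x)w(kx)$. As $k\to\infty$, we have $\eta_k\to0$
uniformly and $\na\eta_k\to0$ weakly$^*$ in $L^\infty(\Omega)$. For every continuous function
$G$ on $\overline\Omega\times\R\times\R^n$,
\begin{equation}
\label{eq:osc}
\int_\Omega G(x,\eta_k,\na\eta_k)\,dx\longrightarrow
\int_\Omega\bigl\langle G\bigl(x,0,\phi(x)\na w(\cdot)\bigr)\bigr\rangle\,dx .
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:comm} gives $\na\eta_k(x)=\phi(x)(\na w)(kx)+O(k^{-\alpha})$
uniformly. Hence \eqref{eq:osc} follows from the uniform continuity of $G$ on
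compact sets and the averaging of rapidly oscillating periodic functions.
The fields $\na\eta_k$ are uniformly bounded, so the choice $G=f(x)p_j$, with $f$
continuous, gives their weak$^*$ convergence.
\end{proof}

We study the functional
\begin{equation}
\label{eq:J}
J[u]=\int_\Omega L\bigl(x,u(x),\na u(x)\bigr)\,dx,
\qquad L=L(x,u,p)\in C^2(\overline\Omega\times\R\times\R^n).
\end{equation}
A function $u$ is admissible if $u$ and $\na u$ are continuous on
$\overline\Omega$. When $L=F(p)$ we write $J_F$ for $J$.

\begin{definition}
An admissible $u^*$ is a \emph{weak local minimizer} if $J[u^*+\eta]\ge J[u^*]$
for all $\eta\in X$ with $\sup_\Omega(|\eta|+|\na\eta|)$ small enough. It is a
\emph{strong local minimizer} if this holds whenever $\sup_\Omega|\eta|$ is small
enough. We say that $u_k\to u$ \emph{weakly} in $X$ if $u_k\to u$ uniformly and
$\na u_k\to\na u$ weakly$^*$ in $L^\infty(\Omega)$. The functional is
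\emph{weakly lower semicontinuous} if $\liminf J[u_k]\ge J[u]$ along all such
sequences.
\end{definition}

\begin{remark}
If $u_k\to u$ weakly in $X$, then $\na u_k\to\na u$ weakly in $L^q(\Omega)$ for all
$1\le q<\infty$. A failure of lower semicontinuity in our sense is therefore a
failure in each of the corresponding fractional Sobolev spaces.
\end{remark}


\section{The Legendre Necessary Condition for Multiple Integrals}
\label{sec:3}

For a real symmetric $n\times n$ matrix $P$ and $0<\alpha\le1$, put
\[
\lambda_\alpha(P)=\min\bigl\{\bar z^{T}Pz:\ z=z_\alpha(\xi),\ \xi\in\R^n,\ |z|=1\bigr\}.
\]
The vectors $z_\alpha(\xi)$ play the role of the wave cone in compensated
compactness \cite{Tartar79}. They are exactly the vectors
$e^{i\pi\alpha/2}r+e^{-i\pi\alpha/2}s$, where $r$ and $s$ have nonnegative entries
and disjoint supports. Thus $\lambda_\alpha(P)$ is the minimum of
\begin{equation}
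\label{eq:rs}
r^TPr+s^TPs+2\cos(\pi\alpha)\,r^TPs
\end{equation}
over such pairs with $|r|^2+|s|^2=1$. The function $\lambda_\alpha$ is continuous,
superadditive and positively homogeneous, and
$\lambda_\alpha(P+tI)=\lambda_\alpha(P)+t$. The number $\lambda_1(P)$ is the least
eigenvalue of $P$.

\begin{definition}
The matrix $P$ satisfies the \emph{Legendre condition of order $\alpha$} if
$\lambda_\alpha(P)\ge0$, and the \emph{strict} condition if $\lambda_\alpha(P)>0$.
\end{definition}

\begin{proposition}
\label{prop:cone}
Let $0<\alpha\le\beta\le1$.
\begin{enumerate}
\item[(i)] $\lambda_\alpha(P)\ge\lambda_\beta(P)\ge\lambda_1(P)
\ge\lambda_\beta(P)-(1+\cos\pi\beta)\|P\|$.
\item[(ii)] If $\alpha\le1/2$, then $\lambda_\alpha(P)\ge0$ if and only if $P$ is
copositive, that is, $r^TPr\ge0$ for all $r\in[0,\infty)^n$.
\item[(iii)] If $\nu\in(0,\infty)^n$ and $m\cos^2(\pi\beta/2)>1$, then
$\lambda_\beta\bigl(m\,\nu\nu^T-\operatorname{diag}(\nu_1^2,\dots,\nu_n^2)\bigr)>0$.
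\end{enumerate}
\end{proposition}

\begin{proof}
The expression \eqref{eq:rs} is affine in $c=\cos\pi\alpha$. At $c=\cos\pi\beta$ it
is at least $\lambda_\beta(P)$. The same is true at $c=1$, where it equals its value
for the pair $(r+s,0)$. This proves the first two inequalities in (i), and the
last follows from $|2r^TPs|\le\|P\|$.

In (ii), the choice $s=0$ shows that copositivity is necessary. If $P$ is
copositive, then \eqref{eq:rs} gives $\lambda_{1/2}(P)\ge0$, and (i) applies.

For (iii), let $z=z_\beta(\xi)\ne0$. Since
$\operatorname{Re}z_j=\cos(\pi\beta/2)|z_j|$, we have
\[
m\Bigl|\sum_j\nu_jz_j\Bigr|^2
\ge m\cos^2(\pi\beta/2)\Bigl(\sum_j\nu_j|z_j|\Bigr)^2
>\sum_j\nu_j^2|z_j|^2. \qedhere
\]
\end{proof}

As in \cite{LT}, the necessary condition comes from a lemma on quadratic functionals.

\begin{lemma}
\label{lem:quad}
Let $P$, $Q$ and $R$ be continuous on $\overline\Omega$, with values in the symmetric
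matrices, in $\R^n$ and in $\R$, respectively. If
\begin{equation}
\label{eq:quad}
\int_\Omega\bigl[(\na\eta)^TP\,\na\eta+\eta\,Q\cdot\na\eta+R\,\eta^2\bigr]dx\ge0
\end{equation}
for all $\eta\in C_c^\infty(\Omega)$, then $\lambda_\alpha(P(x))\ge0$ for all
$x\in\overline\Omega$.
\end{lemma}

\begin{proof}
Fix $\xi\in\mathbb{Z}^n\setminus\{0\}$ and put $z=z_\alpha(\xi)$ and
$w(y)=\cos(\xi\cdot y)$, so that $\na w=\operatorname{Re}(ze^{i\xi\cdot y})$.
Inserting the variations of Lemma~\ref{lem:osc} in \eqref{eq:quad} and passing to
the limit, we get
\[
\frac12\int_\Omega\phi(x)^2\,\bar z^TP(x)z\,dx\ge0
\]
for all $\phi\in C_c^\infty(\Omega)$. Hence $\bar z^TP(x)z\ge0$ on $\overline\Omega$.
This extends to rational $\xi$ by homogeneity, and to all $\xi$ by continuity.
\end{proof}

\begin{theorem}
\label{thm:legendre}
If an admissible function $u^*$ is a weak local minimizer of \eqref{eq:J}, then
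\begin{equation}
\label{eq:legendre}
\lambda_\alpha\bigl(L_{pp}(x,u^*(x),\na u^*(x))\bigr)\ge0
\qquad\text{for all }x\in\overline\Omega .
\end{equation}
\end{theorem}

\begin{proof}
For $\eta\in C_c^\infty(\Omega)$, the function $t\mapsto J[u^*+t\eta]$ is of class
$C^2$ and has a local minimum at $0$. Its second derivative there is the left side
of \eqref{eq:quad}, with $P=L_{pp}$, $Q=2L_{up}$ and $R=L_{uu}$ evaluated along
$u^*$. Now apply Lemma~\ref{lem:quad}.
\end{proof}

For $n=1$, inequality \eqref{eq:legendre} is the condition of \cite{LT}.
To see that it cannot be improved, we use an inequality of G\aa rding type.

\begin{lemma}
\label{lem:garding}
If $\lambda_\alpha(P)>0$ and $\phi\in C_c^\infty(\Omega)$, then there is a constant $C$
such that
\[
\int_\Omega\phi^2\,(\na u)^TP\,\na u\,dx\ge-C\int_\Omega u^2\,dx
\qquad\text{for all }u\in X .
\]
\end{lemma}

\begin{proof}
Write $\phi\na u=V-E$ on $\R^n$, with $V=\na(\phi u)$. Plancherel's theorem gives
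$\int_{\R^n}V^TPV\ge\lambda_\alpha(P)\|V\|_2^2$. The left side is therefore at least
\[
\lambda_\alpha(P)\|V\|_2^2-2\|P\|\,\|V\|_2\|E\|_2-\|P\|\,\|E\|_2^2
\ge-\Bigl(\frac{\|P\|^2}{\lambda_\alpha(P)}+\|P\|\Bigr)\|E\|_2^2 ,
\]
and Lemma~\ref{lem:comm} bounds $\|E\|_2$ by a multiple of $\|u\|_2$.
\end{proof}

\begin{theorem}
\label{thm:sharp}
Let $x_0\in\Omega$ and $\lambda_\alpha(P)>0$. There is a smooth Lagrangian with
$L_{pp}=P$ for $x$ near $x_0$ such that $u^*=0$ is the unique minimizer of $J$ on $X$.
\end{theorem}

\begin{proof}
Take $\phi\in C_c^\infty(\Omega)$ equal to $1$ near $x_0$, let $C$ be given by
Lemma~\ref{lem:garding}, and put $2L=\phi(x)^2p^TPp+(C+1)u^2$. Then
$2J[u]\ge\int_\Omega u^2\,dx$.
\end{proof}

The matrices with $\lambda_\alpha>0$ are dense among those with $\lambda_\alpha\ge0$.
Hence \eqref{eq:legendre} is the strongest closed condition on $L_{pp}$ that is
necessary at an interior point. By Proposition~\ref{prop:cone}(iii), it admits
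indefinite matrices whenever $n\ge2$ and $\alpha<1$.

\begin{remark}
A simple instance is $J[u]=\int_\Omega D_1^\alpha u\,D_2^\alpha u\,dx$, with $n=2$ and
$\alpha\le1/2$. For $u\in X$, one of the two factors vanishes at each point outside
$\Omega$. We may thus integrate over $\R^2$, and Plancherel's theorem with
Proposition~\ref{prop:cone}(ii) gives $J[u]\ge0=J[0]$.
\end{remark}


\section{A Counterexample to Sufficiency}
\label{sec:4}

We work with $n=3$ until the last step. For $M\ge1$, consider the sets
\[
B=[-1,1]^3,\qquad
K=\bigl\{p\in\R^3:\ \min_jp_j\le-4,\ \max_jp_j\ge4\bigr\},
\]
\[
K_M=\bigl\{p\in K:\ p_1-p_2\ge3M/4\bigr\},
\]
and the point $p_M=(M/4,-M/4,0)$. We construct a Lagrangian that satisfies the Legendre
condition, vanishes on $B\cup K_M$, and equals $1$ at $p_M$. We then construct
a field with mean $p_M$ that takes nearly all of its values in $B\cup K_M$.

The Lagrangian uses two devices from the theory of separately convex functions
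\cite{MP,Tartar93}: products of positive parts, and the separate treatment of
disconnected pieces of a hull.

\begin{lemma}
\label{lem:G}
Let $0<\beta<1$. There are nonnegative functions $G_M\in C^2(\R^3)$, $M>16$, such that
\begin{enumerate}
\item[(i)] $\lambda_\beta(G_M'')\ge0$ on $\R^3$;
\item[(ii)] $G_M=0$ on $B\cup K_M$;
\item[(iii)] $G_M(p_M)=1$, and $G_M$ is convex near $p_M$;
\item[(iv)] on each bounded set, $G_M$ is bounded uniformly in $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $m\ge3$ with $m\cos^2(\pi\beta/2)>1$ and put
$\Pi(q)=\prod_{j=1}^3(q_j)_+^m$. This function is of class $C^2$, and its Hessian vanishes
outside the open positive octant. Inside the octant,
\[
\Pi''(q)=m\,\Pi(q)\bigl(m\,\nu\nu^T-\operatorname{diag}(\nu_1^2,\nu_2^2,\nu_3^2)\bigr),
\qquad\nu_j=1/q_j ,
\]
so $\lambda_\beta(\Pi'')>0$ there by Proposition~\ref{prop:cone}(iii). Define
\[
\Phi(p)=\sum_{\sigma=\pm1}\ \sum_{j=1}^3\
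(\sigma p_j-1)_+^m\prod_{l\ne j}(\sigma p_l+4)_+^m .
\]
Each term is a translate of $\Pi(p)$ or of $\Pi(-p)$, so $\lambda_\beta(\Phi'')\ge0$.
A term is positive only if $\sigma p_j>1$ and $\sigma p_l>-4$ for all $l$. Hence $\Phi=0$ on
$B\cup K$. At each point of the compact shell $\Sigma=\{2\le|p|_\infty\le3\}$ some term
is positive, so $\lambda_\beta(\Phi'')$ has a positive minimum on $\Sigma$.

Let $\chi:\R^3\to[0,1]$ be smooth, with $\chi=0$ for $|p|_\infty\le2$ and $\chi=1$ for
$|p|_\infty\ge3$. Set
\[
G_M(p)=\chi(p)\Bigl(3-\frac{4(p_1-p_2)}{M}\Bigr)_+^3+\kappa\,\Phi(p).
\]
The Hessian of the first term is positive semidefinite outside $\Sigma$, and it is
bounded on $\Sigma$ uniformly in $M$. Thus (i) holds for a large constant $\kappa$
independent of $M$. Properties (ii) and (iv) can be read off the formula.
Finally, $p_M$ is an interior point of $K$, where $\chi=1$ and $\Phi=0$. This gives (iii).
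\end{proof}

The field is organized around the arc $S=(0,\pi/2)\subset\T$, of measure $1/4$.
At its endpoints we need narrow peaks whose fractional derivative is almost nonnegative.

\begin{lemma}
\label{lem:zeta}
Let $C_0=2/\cos(\pi\alpha/2)$. For every $\varepsilon>0$ there is
$\zeta\in C^\infty(\T)$ such that
\[
\zeta(0)=\zeta(\pi/2)=2,\qquad|\zeta|\le C_0,\qquad D^\alpha\zeta\ge-\varepsilon,
\]
and the set $\{|\zeta|>\varepsilon\}$ has measure at most $\varepsilon$.
\end{lemma}

\begin{proof}
For an integer $\ell\ge2$, put $\gamma_k=(1-k/\ell)k^{-\alpha}$ and
$\sigma_\ell=\sum_{k=1}^\ell\gamma_k$, so that $\sigma_\ell\to\infty$. The function
\[
\zeta(t)=\frac{C_0}{\sigma_\ell}\sum_{k=1}^\ell\gamma_k\cos\Bigl(4kt-\frac{\pi\alpha}{2}\Bigr)
\]
has the first two properties. By \eqref{eq:symbol} and the nonnegativity of the Fej\'er
kernel,
\[
D^\alpha\zeta(t)=\frac{4^\alpha C_0}{\sigma_\ell}\sum_{k=1}^\ell
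\Bigl(1-\frac k\ell\Bigr)\cos(4kt)\ge-\frac{2C_0}{\sigma_\ell}.
\]
Since $0\le\gamma_k\le1$, we also have $\langle\zeta^2\rangle\le C_0^2/\sigma_\ell$.
Take $\ell$ large and apply Chebyshev's inequality.
\end{proof}

Here is the idea of the next lemma. The step field
$M(\mathbf 1_S(x_1),-\mathbf 1_S(x_2),0)$ has mean $p_M$ and takes four values.
Two of them, $(M,0,0)$ and $(0,-M,0)$, lie outside $B\cup K_M$. To move $(M,0,0)$
into $K_M$ we make $p_2$ and $p_3$ oscillate so that one of them is always below $-4$.
The oscillation of $p_3$ is produced on the spot. That of $p_2$ is the memory tail
of a function supported where $x_1,x_2\in S$. There the step field equals $(M,-M,0)$,
which lies so deep in $K_M$ that the disturbance does no harm.

\begin{lemma}
\label{lem:field}
There is a constant $R_0$, depending only on $\alpha$, with the following property.
For every $\varepsilon>0$ there are $M>16$ and $w\in C^\infty(\T^3)$ such that the field
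\begin{equation}
\label{eq:field}
p(x)=\na w(x)+M\bigl(\mathbf 1_S(x_1),-\mathbf 1_S(x_2),0\bigr)
\end{equation}
takes its values in $B\cup K_M$ outside a set of measure at most $2\varepsilon$, and
$|p|_\infty\le R_0$ on that set.
\end{lemma}

\begin{proof}
For a function $f$ on $\T$ we abbreviate $D^\alpha f$ to $f^{(\alpha)}$. Fix
$g\in C^\infty(\T)$ that is positive on $S$ and zero elsewhere. For $t\notin S$,
formula \eqref{eq:M} gives the memory tail
\[
g^{(\alpha)}(t)=-c_\alpha\int_0^\infty\frac{g(t-\tau)}{\tau^{1+\alpha}}\,d\tau<0 .
\]
As $\T\setminus S$ is compact, we may multiply $g$ by a constant so that
\begin{equation}
\label{eq:tail}
g^{(\alpha)}\le-1\quad\text{on }\T\setminus S .
\end{equation}
Put $H=\max(\|g\|_\infty,\|g^{(\alpha)}\|_\infty)$ and $R_0=9HC_0+1$. Fix also
$\theta\in C^\infty(\T)$ of mean zero with $\theta(y)=-1$ whenever $\cos y\le1/2$, and
$\Theta\in C^\infty(\T)$ with $\Theta^{(\alpha)}=\theta$.

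We may assume $9H\varepsilon\le1/2$. Let $\zeta$ be given by Lemma~\ref{lem:zeta}.
The open set $U=\{\zeta>1\}$ contains both endpoints of $S$, so $g$ is bounded away from zero
on $S\setminus U$. Choose $T>0$, and then a positive integer $N$, such that
\begin{equation}
\label{eq:TN}
Tg\ge10+18C_0\ \text{ on }S\setminus U,
\qquad TN^{-\alpha}H\|\Theta\|_\infty\le\tfrac12 .
\end{equation}
With $y=Nx_3$, define
\begin{equation}
\label{eq:w}
\begin{split}
w(x)={}&9\bigl[\zeta(x_1)g(x_2)-g(x_1)\zeta(x_2)\bigr]+Tg(x_1)g(x_2)\cos y\\
&+TN^{-\alpha}\bigl[g(x_1)\Theta(y)-g(x_2)\Theta(y+\pi)\bigr].
\end{split}
\end{equation}
The components of $q=\na w$ are
\begin{align*}
q_1&=g^{(\alpha)}(x_1)\bigl[-9\zeta(x_2)+Tg(x_2)\cos y\bigr]
+9\zeta^{(\alpha)}(x_1)g(x_2)+E_1,\\
q_2&=g^{(\alpha)}(x_2)\bigl[9\zeta(x_1)+Tg(x_1)\cos y\bigr]
-9g(x_1)\zeta^{(\alpha)}(x_2)+E_2,\\
q_3&=T\bigl[g(x_1)\theta(y)-g(x_2)\theta(y+\pi)\bigr]
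+TN^{\alpha}g(x_1)g(x_2)\cos\bigl(y+\tfrac{\pi\alpha}{2}\bigr),
\end{align*}
where $E_1$ and $E_2$ come from the second line of \eqref{eq:w} and satisfy
$|E_1|,|E_2|\le1/2$ by \eqref{eq:TN}. Finally, choose $M>16$ with $|q|_\infty\le M/8$
on $\T^3$. We examine the field \eqref{eq:field} in four cases.

\smallskip
\emph{Case 1: $x_1\notin S$ and $x_2\notin S$.} Here $p=q$ and $g(x_1)=g(x_2)=0$, so
\[
|p_1|\le9H|\zeta(x_2)|+\tfrac12,\qquad|p_2|\le9H|\zeta(x_1)|+\tfrac12,\qquad p_3=0 .
\]
Thus $|p|_\infty\le R_0$. Moreover, $p\in B$ unless $|\zeta(x_1)|>\varepsilon$ or
$|\zeta(x_2)|>\varepsilon$, which happens on a set of measure at most $2\varepsilon$.

\smallskip
\emph{Case 2: $x_1\in S$ and $x_2\in S$.} Here $p_1\ge7M/8$ and $p_2\le-7M/8$, so
$p\in K_M$.

\smallskip
\emph{Case 3: $x_1\in S$ and $x_2\notin S$.} Here $p_1\ge7M/8\ge4$ and
$p_1-p_2\ge3M/4$. To conclude that $p\in K_M$, we show that $\min(p_2,p_3)\le-4$.
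Put $t=Tg(x_1)>0$ and $h=9\zeta(x_1)+t\cos y$. Since $g(x_2)=0$ and
$-9g(x_1)\zeta^{(\alpha)}(x_2)\le9H\varepsilon\le1/2$, we have
\[
p_2\le g^{(\alpha)}(x_2)\,h+1,\qquad p_3=t\,\theta(y).
\]
By \eqref{eq:tail}, $h\ge5$ implies $p_2\le-4$. There are three possibilities.
\begin{itemize}
\item If $t<4$, then $x_1\in U$ by \eqref{eq:TN}, and $h\ge9-4=5$.
\item If $t\ge4$ and $\cos y\le1/2$, then $p_3=-t\le-4$.
\item If $t\ge4$ and $\cos y>1/2$, then $h\ge9\zeta(x_1)+t/2$. This is at least $9$
for $x_1\in U$, and at least $-9C_0+5+9C_0=5$ for $x_1\notin U$.
\end{itemize}

\emph{Case 4: $x_1\notin S$ and $x_2\in S$.} The map
$\iota(x)=(x_2,x_1,x_3+\pi/N)$ takes the region of Case~3 onto this one, and
$w\circ\iota=-w$ by \eqref{eq:w}. It follows that
$p(\iota(x))=-(p_2(x),p_1(x),p_3(x))$. The map $p\mapsto-(p_2,p_1,p_3)$ preserves
$K_M$, so $p\in K_M$ here as well.
\end{proof}

One more lemma lets us adjust a Lagrangian at infinity.

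\begin{lemma}
\label{lem:ext}
Let $0<\beta\le1$ and $\delta,\rho>0$. Suppose that $G\in C^\infty(\R^n)$ satisfies
$\lambda_\beta(G'')\ge\delta$ for $|p|\le2\rho$. Then there is $F\in C^\infty(\R^n)$
with $\lambda_\beta(F'')\ge\delta$ everywhere, $F=G$ for $|p|\le\rho$, and
$F(p)=A|p|^2-A'$ for large $|p|$, where $A>0$ and $A'$ are constants.
\end{lemma}

\begin{proof}
Take $\omega\in C_c^\infty(\R^n)$ equal to $1$ for $|p|\le3\rho$. Take a smooth, convex,
nondecreasing function $\psi$ that vanishes on $(-\infty,\rho^2]$ and has slope $1$ on
$[4\rho^2,\infty)$. Put $F=\omega G+A\psi(|p|^2)$. The last term is convex, so
$\lambda_\beta(F'')\ge\delta$ for $|p|\le2\rho$. For $|p|\ge2\rho$ we have
$F''=(\omega G)''+2AI\ge\delta I$ if $A$ is large.
\end{proof}

We can now prove our main theorem.

\begin{theorem}
\label{thm:main}
Let $n\ge3$ and $0<\alpha\le\beta<1$. There is $F\in C^\infty(\R^n)$, equal outside
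a ball to $A|p|^2-A'$ with $A>0$, such that
\begin{equation}
\label{eq:strict}
\lambda_\alpha(F''(p))\ge\lambda_\beta(F''(p))\ge1\qquad\text{for all }p\in\R^n,
\end{equation}
and such that, on every box $\Omega$, the functional $J_F[u]=\int_\Omega F(\na u)\,dx$ has
the following properties.
\begin{enumerate}
\item[(i)] The function $u^*=0$ is a strict weak local minimizer.
\item[(ii)] There are $\eta_k\in C_c^\infty(\Omega)$ with $\eta_k\to0$ weakly in $X$ and
$\lim_kJ_F[\eta_k]<J_F[0]$.
\end{enumerate}
In particular, $J_F$ is not weakly lower semicontinuous, and $u^*$ is not a strong
local minimizer.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:G}(iv), there is $C_1>0$ with $G_M(p)\le C_1$ for all $M>16$ and
$|p|_\infty\le R_0$. Choose $\varepsilon<1/(2C_1)$, and let $M$, $w$ and $p(x)$ be given by
Lemma~\ref{lem:field}. By Lemma~\ref{lem:G}(ii) and (iii),
\begin{equation}
\label{eq:gap}
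\langle G_M(p(\cdot))\rangle\le2\varepsilon C_1<1=G_M(p_M).
\end{equation}

We first smooth the field. Let $f$ be a mollification of $\mathbf 1_S$ on $\T$.
Then $0\le f\le1$ and $\langle f\rangle=1/4$, so $f-1/4=D^\alpha\Psi$ for some
$\Psi\in C^\infty(\T)$. The function $W=w+M\Psi(x_1)-M\Psi(x_2)$ satisfies
\[
p_M+\na W=\na w+M\bigl(f(x_1),-f(x_2),0\bigr).
\]
As the radius of mollification tends to zero, the right side converges to $p(x)$
boundedly and almost everywhere. By \eqref{eq:gap}, we can fix $W\in C^\infty(\T^3)$ with
\begin{equation}
\label{eq:gap2}
\langle G_M(p_M+\na W)\rangle<G_M(p_M).
\end{equation}

Next we smooth the Lagrangian. Let $\widetilde G$ be the convolution of $G_M$ with a
nonnegative mollifier. Since $\lambda_\beta$ is concave,
$\lambda_\beta(\widetilde G'')\ge0$. If the radius is small, $\widetilde G$ is still convex
near $p_M$ and still satisfies \eqref{eq:gap2}. For $p\in\R^n$, write
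$p'=(p_1,p_2,p_3)$ and put
\[
G(p)=\widetilde G(p_M+p')-\widetilde G(p_M)-\widetilde G'(p_M)\cdot p'+\frac\delta2|p|^2 ,
\qquad \delta>0.
\]
Then $\lambda_\beta(G'')\ge\delta$ on $\R^n$, $G(0)=0$, and $G(p)\ge\frac\delta2|p|^2$
near $0$. Regard $W$ as a function on $\T^n$. Since $\langle\na W\rangle=0$, we have
$\langle G(\na W)\rangle<0$ for small $\delta$. Apply Lemma~\ref{lem:ext} with
$\rho>\max|\na W|$ and divide the resulting function by $\delta$. We obtain $F$ of the
stated form at infinity, which satisfies \eqref{eq:strict} by
Proposition~\ref{prop:cone}(i), and for which
\[
F(0)=0,\qquad F(p)\ge\tfrac12|p|^2\ \text{ near }0,\qquad\langle F(\na W)\rangle<0 .
\]

If $u\in X$ is not zero, then \eqref{eq:M} shows that $\na u\ne0$ at a point where $|u|$
is largest. Hence $J_F[u]>0$ when $\sup_\Omega|\na u|$ is small, which proves (i).

For (ii), take $\eta_k(x)=k^{-\alpha}\phi(x)W(kx)$, where $\phi\in C_c^\infty(\Omega)$ and
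$0\le\phi\le1$. By Lemma~\ref{lem:osc}, $\eta_k\to0$ weakly in $X$ and
\[
\lim_kJ_F[\eta_k]=\int_\Omega\bigl\langle F\bigl(\phi(x)\na W(\cdot)\bigr)\bigr\rangle\,dx .
\]
This is negative if $\phi=1$ outside a set of sufficiently small measure.
\end{proof}

\begin{remark}
The range of $\beta$ is optimal. For $\beta=1$, condition \eqref{eq:strict} makes $F$ convex,
and then $J_F$ is weakly lower semicontinuous. Thus, for $n\ge3$, convexity is the only
one of the conditions $\lambda_\beta(F'')\ge0$, $\alpha\le\beta\le1$, that is sufficient.
\end{remark}

\begin{remark}
As in the classical argument of Ball and Murat \cite{BM}, the example also defeats
existence, at least for periodic boundary conditions. Let $\mu$ be the infimum of
$\langle F(\na u)\rangle$ over the Sobolev space $H^\alpha(\T^n)$, so that $-\infty<\mu<0$.
Replacing $u$ by $k^{-\alpha}u(k\,\cdot)$, $k\in\mathbb{N}$, shows that the coercive functional
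$\langle F(\na u)+u^2\rangle$ has the same infimum. A minimizer would therefore vanish
identically, but the value at $u=0$ is $0>\mu$.
\end{remark}

One might hope to close the gap with conditions on higher derivatives of $F$.
We exclude this by adapting Kristensen's argument \cite{Kristensen}. By a
\emph{local condition} we mean a property of pairs $(F,p_0)$, with $F\in C^\infty(\R^n)$
and $p_0\in\R^n$, that depends only on $p_0$ and the germ of $F$ at $p_0$.

\begin{corollary}
\label{cor:nonlocal}
Let $n\ge3$ and $0<\alpha<1$. There is no local condition such that, for all
$F\in C^\infty(\R^n)$, the functional $J_F$ is weakly lower semicontinuous if and only
if $F$ satisfies the condition at every point.
\end{corollary}

\begin{proof}
Let $F$ be given by Theorem~\ref{thm:main}, and let $p_0\in\R^n$. It suffices to find a smooth
$\widetilde F$ that equals $F$ near $p_0$ and has a weakly lower semicontinuous functional,
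for then $F$ satisfies every necessary local condition at $p_0$.

Put $P=F''(p_0)-\frac12I$, so that $\lambda_\alpha(P)\ge\frac12$. The Hessian of
$F(p)-\frac12p^TPp$ is at least $\frac14I$ near $p_0$. By Lemma~\ref{lem:ext}, applied with
$\beta=1$ after a translation, this function agrees near $p_0$ with a smooth convex function
$F_0$ on $\R^n$. Let $\widetilde F(p)=F_0(p)+\frac12p^TPp$.

Suppose that $u_k\to u$ weakly in $X$, and put $v_k=u_k-u$. The convexity of $F_0$ gives
\[
J_{\widetilde F}[u_k]-J_{\widetilde F}[u]
\ge\int_\Omega\widetilde F'(\na u)\cdot\na v_k\,dx
+\frac12\int_\Omega(\na v_k)^TP\,\na v_k\,dx .
\]
The first integral tends to zero. Weak$^*$ convergence gives a bound $|\na v_k|\le C_2$
on $\Omega$. For $\phi\in C_c^\infty(\Omega)$ with $0\le\phi\le1$, Lemma~\ref{lem:garding}
shows that the second integral is at least
\[
-C\int_\Omega v_k^2\,dx-C_2^2\|P\|\int_\Omega(1-\phi^2)\,dx .
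\]
Letting $k\to\infty$ and then $\phi\uparrow1$, we get
$\liminf J_{\widetilde F}[u_k]\ge J_{\widetilde F}[u]$.
\end{proof}


\section{Conclusions}
\label{sec:5}

The classical form of the fractional Legendre condition does not survive the passage to
several variables. For left partial derivatives of order $\alpha\in(0,1)$, the sharp interior
condition is $\lambda_\alpha(L_{pp})\ge0$. It is copositivity for $\alpha\le1/2$ and tends to
positive semidefiniteness as $\alpha\to1$. With three or more variables it does not imply weak
lower semicontinuity, even for a scalar unknown, and no additional local necessary condition
repairs this. The same statements hold for partial Caputo derivatives, because all our
variations lie in $X$, where the two derivatives agree.

For $n=1$, the condition $\lambda_\alpha(F'')\ge0$ is convexity and is therefore sufficient.
We have not settled the case $n=2$. Our construction needs the third variable to synchronize
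a local oscillation with a memory tail. Whether $\lambda_\alpha(F'')\ge0$ on $\R^2$ implies
weak lower semicontinuity of the double integral $J_F$ remains open.


\begin{thebibliography}{99}

\bibitem{AMT}
R. Almeida, A. B. Malinowska and D. F. M. Torres,
\emph{A fractional calculus of variations for multiple integrals with application to vibrating string},
J. Math. Phys. 51 (2010), 033503.

\bibitem{BM}
J. M. Ball and F. Murat,
\emph{$W^{1,p}$-quasiconvexity and variational problems for multiple integrals},
J. Funct. Anal. 58 (1984), 225--253.

\bibitem{BF}
L. Bourdin and R. A. C. Ferreira,
\emph{Legendre's necessary condition for fractional Bolza functionals with mixed initial/final constraints},
J. Optim. Theory Appl. 190 (2021); arXiv:2005.05609.

\bibitem{KS}
C. Kreisbeck and H. Sch\"onberger,
\emph{Quasiconvexity in the fractional calculus of variations: characterization of lower semicontinuity and relaxation},
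Nonlinear Anal. 215 (2022); arXiv:2104.04833.

\bibitem{Kristensen}
J. Kristensen,
\emph{On the non-locality of quasiconvexity},
Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 16 (1999), 1--13.

\bibitem{LT}
M. J. Lazo and D. F. M. Torres,
\emph{The Legendre condition of the fractional calculus of variations},
Optimization 63 (2014); arXiv:1312.4714.

\bibitem{MP}
J. Matou\v{s}ek and P. Plech\'a\v{c},
\emph{On functional separately convex hulls},
Discrete Comput. Geom. 19 (1998), 105--130.

\bibitem{Morrey}
C. B. Morrey,
\emph{Quasi-convexity and the lower semicontinuity of multiple integrals},
Pacific J. Math. 2 (1952), 25--53.

\bibitem{OMT}
T. Odzijewicz, A. B. Malinowska and D. F. M. Torres,
\emph{Fractional calculus of variations of several independent variables},
Eur. Phys. J. Special Topics 222 (2013); arXiv:1308.4585.

\bibitem{OT}
T. Odzijewicz and D. F. M. Torres,
\emph{Fractional calculus of variations for double integrals},
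Balkan J. Geom. Appl. 16 (2011); arXiv:1102.1337.

\bibitem{Riewe}
F. Riewe,
\emph{Nonconservative Lagrangian and Hamiltonian mechanics},
Phys. Rev. E 53 (1996), 1890--1899.

\bibitem{SKM}
S. G. Samko, A. A. Kilbas and O. I. Marichev,
\emph{Fractional Integrals and Derivatives: Theory and Applications},
Gordon and Breach, 1993.

\bibitem{Sverak}
V. \v{S}ver\'ak,
\emph{Rank-one convexity does not imply quasiconvexity},
Proc. Roy. Soc. Edinburgh Sect. A 120 (1992), 185--189.

\bibitem{Tartar79}
L. Tartar,
\emph{Compensated compactness and applications to partial differential equations},
in Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV, Pitman, 1979, 136--212.

\bibitem{Tartar93}
L. Tartar,
\emph{Some remarks on separately convex functions},
in Microstructure and Phase Transition, IMA Vol. Math. Appl. 54, Springer, 1993, 191--204.

\bibitem{YYM}
Shikhi Sh. Yusubov, Shakir Sh. Yusubov and E. N. Mahmudov,
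\emph{The Euler--Lagrange and Legendre necessary conditions for fractional calculus of variations},
arXiv:2506.06736 (2025).

\end{thebibliography}

\end{document}
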